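# A square root law for equilibrium selection by learning in 2×2 coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuum of randomly matched agents plays a symmetric coordination game with unknown deterministic payoffs. We ask how many periods the best learning rule needs to bring a share $1-\varepsilon$ of them to a prescribed equilibrium, and keep it there, from every initial state. Rules may have arbitrary memory and may observe the opponent's action. With two actions, the answer is either $O(\log(1/\varepsilon))$ or $\Theta(\varepsilon^{-1/2})$, and we determine which for every selection criterion. On generic games, payoff dominance and risk dominance are both slow, and maximin is the only label-neutral, monotone criterion that is fast. With three or more actions, no label-neutral criterion on generic games is fast. If agents see only their own payoffs and hare is perfectly safe, learning whether to hunt stag takes $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ periods.

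*JEL classification:* C72, C73

*Keywords:* Reinforcement learning; Equilibrium selection; Speed of convergence; Stag hunt game

## 1. Introduction

This paper studies the limits of global equilibrium selection by agents who learn a game from experience. Lahkar (2017) shows that generalized reinforcement (GR) learning (Lahkar and Seymour, 2014) can take a large population to the efficient equilibrium of the stag hunt from every common initial strategy. One of his conditions is that an exogenous aspiration level lies between the two equilibrium payoffs. The aspiration level then tells agents which equilibrium is better. We ask what any learning rule can achieve when agents have to find this out for themselves.

We keep the continuum of randomly matched agents, and allow every rule that updates an internal state from the agent's own action, her opponent's action and her own deterministic payoff. A selection criterion assigns an action to each game in a class. Its *selection time* is the number of periods after which the best rule holds a share $1-\varepsilon$ of the population at that action, in every game of the class and from every initial state.

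We obtain four results.

- Proposition 3.1 classifies all criteria for two action games. If changing a single diagonal payoff can change the selected action, the selection time is $\Theta(\varepsilon^{-1/2})$. Otherwise it is $O(\log(1/\varepsilon))$.
- Proposition 3.2 applies this to generic 2×2 coordination games. Payoff dominance and risk dominance both take $\Theta(\varepsilon^{-1/2})$ periods. Among monotone criteria that ignore the labels of actions, only maximin is faster.
- Proposition 3.3 shows that on generic coordination games with three or more actions, every criterion that ignores labels needs time at least a positive power of $1/\varepsilon$. For rules that ignore labels, the square root law for payoff dominance holds with any number of actions.
- Proposition 3.4 concerns rules that, like GR, do not see the opponent's action. If the hare payoff does not depend on the opponent, as in Lahkar (2017), learning whether stag is worthwhile takes $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ periods.

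The exponent $1/2$ has a simple intuition. If a share $x$ deviates from a convention, only a share $x^2$ of matches reveals the payoff of the other equilibrium. Informed agents accumulate, and imitation accumulates their influence, so that $\ddot x\approx x^2$. Escape from $x=\varepsilon$ then takes about $\varepsilon^{-1/2}$ periods. A stronger reaction to deviations would also unsettle a convention that ought to be kept. The main task is to prove this for rules with arbitrary memory, which need not be monotone or have stable rest points.

Our model contains the reinforcement rules of Cross (1973) and Börgers and Sarin (1997), as well as rules with endogenous aspirations. The lower bounds apply to all of them. The rules that give our upper bounds are designed for the purpose and depend on $\varepsilon$. Except in Proposition 3.4, they use the opponent's action, so they count as reinforcement rules only when payoffs reveal that action.

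Section 2 describes the model and Section 3 contains the results. Section 4 discusses related work. The two longer arguments are in the appendices.

## 2. The model

Time is discrete. In each period, a continuum of agents is randomly matched to play a symmetric game $U=(u_{ij})$ with action set $\mathcal A=\{1,\dots,n\}$. The game is a *coordination game* if $u_{ii}>u_{ji}$ for all $j\ne i$. We write $\mathcal C_n$ for the *generic* coordination games, those whose $n^2$ payoffs are distinct.

A *learning rule* consists of a measurable space $S$ of internal states, choice probabilities $a_i(s)$, and transition kernels $Q(\cdot\mid s,i,j,v)$, all measurable in $s$. An agent in state $s$ plays $i$ with probability $a_i(s)$. If her opponent plays $j$ and she earns $v$, her next state is drawn from $Q(\cdot\mid s,i,j,v)$.

The rule is *payoff based* if $Q$ does not depend on $j$. It is *neutral* if the permutations $\pi$ of $\mathcal A$ act measurably on $S$ in such a way that $a_{\pi i}(\pi s)=a_i(s)$ and $Q(\pi B\mid\pi s,\pi i,\pi j,v)=Q(B\mid s,i,j,v)$. GR learning with any step size is a neutral, payoff based rule whose state is a mixed strategy.

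A *population state* is a probability measure $\mu$ on $S$, with action shares $x(\mu)=\int a\,d\mu$. An agent whose opponent is drawn from a distribution $p$ on $\mathcal A$ moves according to
$$P^U_p(s,\cdot)=\sum_{i,j}a_i(s)\,p_j\,Q(\cdot\mid s,i,j,u_{ij}).$$
The population therefore follows
$$\mu_{t+1}=\mu_tP^U_{x(\mu_t)}.\tag{1}$$
The actions of an agent's successive opponents are independent, with distributions $x(\mu_0),x(\mu_1),\dots$. One step of (1) at most doubles the total variation distance between two population states.

A rule *selects $i$ in $U$ within $(\varepsilon,T)$* if
$$x_i(\mu_t)\ge1-\varepsilon\quad\text{for every }\mu_0\text{ and every }t\ge T.\tag{2}$$
Because $\mu_0$ is arbitrary, agents may start with wrong memories or with clocks that disagree, as they would if the game had changed at an unknown date.¹

A *criterion* on a class of games $\mathcal G$ is a map $\sigma:\mathcal G\to\mathcal A$. Its *selection time* $T_\sigma(\varepsilon)$ is the least integer $T\ge1$ for which a single rule selects $\sigma(U)$ within $(\varepsilon,T)$ in every $U\in\mathcal G$. The rule may depend on $\varepsilon$, $\mathcal G$ and $\sigma$. All rates refer to $\varepsilon\to0$, and $c,C$ denote positive constants that depend only on $n$.

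¹ Since $\mu_t$ is continuous in $\mu_0$, requiring (2) only on a set of initial states that is dense in total variation would change nothing.

## 3. Equilibrium selection

Call a criterion on 2×2 games *sensitive* if it selects different actions in two games of $\mathcal G$ that differ in only one diagonal entry.

**Proposition 3.1.** *Let $\sigma$ be any criterion on any class of symmetric 2×2 games.*

1. *If $\sigma$ is sensitive, then $(108\,\varepsilon)^{-1/2}\le T_\sigma(\varepsilon)\le C\varepsilon^{-1/2}$ for all small $\varepsilon$.*
2. *If $\sigma$ is not sensitive, then $T_\sigma(\varepsilon)\le C\log(1/\varepsilon)$ for all small $\varepsilon$. A rule that remembers five periods achieves this bound.*

*Proof.* Suppose two games with different selections differ only in entry $(2,2)$; the other case is symmetric. One of them selects action 1, and they agree in row 1 and column 1. Lemma A.2 gives the lower bound. Lemma B.1 gives both upper bounds. ∎

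Suppose payoffs reveal the opponent's action, meaning that $u_{ij}\ne v_{ik}$ for all $U,V\in\mathcal G$, all $i$ and all $j\ne k$. Then any rule can be simulated by a payoff based one, so Proposition 3.1 also holds within the payoff based rules. One example is the class of 2×2 games in which coordination pays more than an aspiration level of zero and miscoordination pays less.

Proposition 3.1 also shows what the aspiration level supplies in Lahkar (2017). If the better equilibrium always has a positive payoff and the worse one a negative payoff, either diagonal entry identifies the better one. Payoff dominance on such a class is not sensitive.

We now remove that prior information. A criterion is *neutral* if it commutes with relabeling the actions. It is *monotone* if raising one payoff of the selected action, within $\mathcal G$, never changes the selection. On $\mathcal C_2$, payoff dominance selects the $i$ with the larger $u_{ii}$. Risk dominance selects the $i$ with the larger $u_{ii}-u_{ji}$, $j\ne i$, with ties broken arbitrarily (Harsanyi and Selten, 1988). Maximin selects the action whose worst payoff is larger.

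**Proposition 3.2.** *On $\mathcal C_2$, payoff dominance and risk dominance have selection time $\Theta(\varepsilon^{-1/2})$, and maximin has selection time $\Theta(\log(1/\varepsilon))$. Every other neutral, monotone criterion on $\mathcal C_2$ has selection time $\Theta(\varepsilon^{-1/2})$.*

*Proof.* Take $u_{12}=-2$, $u_{21}=-1$ and $u_{22}=2$. Payoff dominance and risk dominance both select action 2 when $u_{11}=1$ and action 1 when $u_{11}=4$. Hence both are sensitive.

The smallest entry of a coordination game is off the diagonal. So maximin selects action 1 exactly when $u_{12}>u_{21}$, and it is not sensitive. For its lower bound, take $U,V\in\mathcal C_2$ with $u_{11}=v_{11}$ in which it selects 1 and 2 respectively. Run $U$ for $T$ periods, and from the resulting state compare the paths under $U$ and $V$. On the $U$ path, a match differs from $(1,1)$ with probability at most $2\varepsilon$. The distance $D_t$ between the paths thus satisfies $D_0=0$ and $D_{t+1}\le2D_t+2\varepsilon$. Selection requires $D_T\ge1-2\varepsilon$, so $2^{T+1}\varepsilon\ge1$.

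Finally, let $\sigma$ be neutral, monotone and not sensitive. Two games with the same off-diagonal entries can be joined within $\mathcal C_2$ by changing one diagonal entry at a time, passing through large values. Hence $\sigma(U)=f(u_{12},u_{21})$ for some function $f$. Suppose $f(l,h)=1$ for some $l<h$, and pick $m\in(l,h)$. Monotonicity gives in turn $f(l,m)=1$, $f(h,m)=1$ and $f(h,l)=1$. But neutrality gives $f(h,l)=2$. So $f(l,h)=2$ and $f(h,l)=1$ whenever $l<h$, and $\sigma$ is maximin. ∎

With more actions, even this exception disappears.

**Proposition 3.3.** *Let $n\ge3$.*

1. *Every neutral criterion on $\mathcal C_n$ satisfies $T_\sigma(\varepsilon)\ge c\,\varepsilon^{-1/(2n-1)}$ for all small $\varepsilon$.*
2. *Consider payoff dominance on the coordination games with a unique largest diagonal entry. Its selection time within the neutral rules is $\Theta(\varepsilon^{-1/2})$.*

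*Proof.* (1) By Lemma A.3, it suffices to find two games that agree in row and column $i$, exactly one of which selects $i$. Suppose there are none. We build a Condorcet cycle, reading indices modulo $n$.

Take games $U^1,\dots,U^n\in\mathcal C_n$, no two of which share a payoff value. By neutrality we may relabel them so that $\sigma(U^i)=i$. Let $W$ take its entries $(i,i+1)$ and $(i+1,i)$ from $U^i$, for every $i$. These positions do not overlap, since $n\ge3$. Fill the other positions with new, distinct values, large on the diagonal, so that $W\in\mathcal C_n$.

Write $\sigma(W)=i+1$. Let $V$ take row and column $i$ from $U^i$, and row and column $i+1$ from $W$. These prescriptions agree in the two positions where they meet, and they share no other value. So $V$ can be completed in the same way to a game in $\mathcal C_n$. Our supposition gives both $\sigma(V)=i$ and $\sigma(V)=i+1$, a contradiction.

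(2) Apply Lemma A.2 to the diagonal matrices $U=\operatorname{diag}(2,1,\dots,1)$ and $V=\operatorname{diag}(2,3,1,\dots,1)$. Lemma B.1 gives the upper bound. ∎

We finally return to payoff based rules and to the matrix of Lahkar (2017),
$$U=\begin{pmatrix}u_{11}&u_{12}\\u_2&u_2\end{pmatrix},\qquad u_{12}<\min\{u_{11},u_2\},\tag{3}$$
in which action 1 is stag and action 2 is hare. We let agents be ignorant of whether $u_{11}$ exceeds $u_2$.

**Proposition 3.4.** *Suppose that in every game of $\mathcal G$, the largest payoff is a diagonal entry $u_{ii}$ and occurs in no other row. Let $\sigma$ select that $i$. Within the payoff based rules, the selection time is $O(\varepsilon^{-1}\log(1/\varepsilon))$.*

*If $\mathcal G$ contains two games of the form (3) that differ only in $u_{11}$, one with $u_{11}<u_2$ and one with $u_{11}>u_2$, this time is at least $\frac1{2\varepsilon}\ln\frac1{4\varepsilon}$.*

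*Proof. Upper bound.* With probability $\varepsilon/2$, an agent plays uniformly at random. Otherwise she plays an action that gave her the highest payoff of the last $L$ periods.

Label the selected action 1, let $y_k$ be its share in period $k$, and put $\gamma=\varepsilon/(2n)$. Fix $t\ge2L$. For $t-L\le k\le t$, let $w_k$ be the share of agents who earned the largest payoff in some period from $t-L$ to $k-1$. All memories at these dates come from the current game. Hence
$$y_k\ge\gamma+(1-\varepsilon/2)w_k,\qquad w_{k+1}\ge w_k+(1-w_k)\gamma y_k .$$
While $w_k\le1/2$, the quantity $w_k+2\gamma$ grows by a factor of at least $1+\gamma/4$ per period. Afterwards, $1-w_k$ contracts at least by the factor $1-\gamma/4$. Taking $L=\lceil C\gamma^{-1}\log(1/\gamma)\rceil$ gives $w_t\ge1-\varepsilon/2$, and so $y_t\ge1-\varepsilon$.

*Lower bound.* Let $U$ be the game that selects hare and $V$ the one that selects stag. Start from a state $\mu$ reached after $T$ periods of $U$. If $U$ continues, the stag share never exceeds $\varepsilon$.

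Draw an agent from $\mu$. Let $\xi_t\in\{0,1\}$ indicate whether she would play stag in period $t$ if all her opponents played hare, and let $N_t=\sum_{r<t}\xi_r$. Playing hare tells her nothing about her opponent. So in either game we can couple her actual play with $\xi$, independently of her opponents, up to and including her first (stag, stag) match. In $U$, this gives
$$\varepsilon\ge\mathbb E\big[\xi_t(1-\varepsilon)^{N_t}\big].$$
Put $k=\lceil1/(2\varepsilon)\rceil$ and $E_t=\{\xi_t=1,\ N_t<k\}$. On $E_t$ we have $(1-\varepsilon)^{N_t}\ge1/2$, so $\Pr(E_t)\le2\varepsilon$. If $N_t\ge k$, then $k$ of the events $E_0,\dots,E_{t-1}$ occur. Hence $\Pr(N_t\ge k)\le4\varepsilon^2t$.

Now let $y_t$ be the stag share under $V$. The agent plays stag in period $t$ only if $N_t\ge k$, or $E_t$ occurs, or some earlier $E_r$ occurs together with a stag opponent in period $r$. Therefore
$$y_t\le4\varepsilon^2t+2\varepsilon+2\varepsilon\sum_{r<t}y_r .$$
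By induction, $y_t+2\varepsilon\le4\varepsilon(1+2\varepsilon)^t$. Since $y_T\ge1-\varepsilon$, the bound follows. ∎

The equality $u_{21}=u_{22}$ therefore matters for speed. Take the class consisting of just these two games, and change $u_{21}$ slightly in both. Payoffs then reveal the opponent's action, and by Proposition 3.1 the payoff based selection time falls from order $\varepsilon^{-1}\log(1/\varepsilon)$ to order $\varepsilon^{-1/2}$.

## 4. Conclusion

A population near a convention receives frequent evidence about miscoordination and rare evidence about the alternative equilibrium. In generic 2×2 coordination games, this makes security exponentially faster to learn than either efficiency or risk dominance, whatever the rule.

Most work on selection analyzes a given rule. Kandori et al. (1993) and Young (1993) obtain risk dominance, and Robson and Vega-Redondo (1996) obtain efficiency. Kreindler and Young (2013) and Ellison et al. (2016) study when such processes converge quickly. Efficiency results for a fixed set of players include Karandikar et al. (1998), Pradelski and Young (2012) and Chasparis et al. (2013). Maximin behavior arises from particular rules in Sarin and Vahid (1999) and Mohammadi et al. (2026). In Proposition 3.2 it is singled out by speed among all rules.

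The closest positive results in a continuum population, besides Lahkar (2017), are those of Sandholm (2001) and Oyama et al. (2015). Their agents know the payoff matrix and best respond to small samples. With samples of size two, the risk dominant action spreads exponentially fast. Proposition 3.2 shows that this speed is unattainable when the matrix must be learned.

Comparing games that agents find hard to tell apart is the method behind the impossibility results of Hart and Mas-Colell (2003) and Hart and Mansour (2010). There, agents are ignorant of one another's payoffs. Becchetti et al. (2022) bound the time that memoryless agents need, from any initial state, to adopt the opinion of one informed agent. They also show that imitation is nearly optimal for that task. Our rule in Appendix B likewise uses imitation to amplify an informed minority. Its other ingredients recall popularity weighting in Ellison and Fudenberg (1993) and experimentation in Squintani and Välimäki (2002). The rule in Proposition 3.4 is a finite memory form of safe experimentation (Marden et al., 2009).

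We have not treated noisy payoffs or finite populations. For payoff dominance with $n\ge3$ and rules that exploit action labels, our bounds do not match: Lemmas A.3 and B.1 place the selection time between $c\,\varepsilon^{-1/(2n-1)}$ and $C\varepsilon^{-1/2}$.

## Appendix A. Lower bounds

Throughout this appendix, $\varepsilon<1/20$, and a rule selects action 1 in $U$ and some other action in $V$, both within $(\varepsilon,T)$. The games $U$ and $V$ agree in row 1 and column 1.

Put $d=n-1$ and $\alpha=2\varepsilon$. We describe an action distribution by the vector $z\in\mathbb R^d_+$ of shares of actions $2,\dots,n$, and write $|z|$ for their sum. Vector inequalities are coordinatewise, $\mathbf 1$ is the vector of ones, and $P_z$ means $P^U_z$.

We speak of the *symmetric case* if $n=2$, or if the rule is neutral and $U$ is invariant under all permutations of $2,\dots,n$.

The first lemma constructs a population whose memories carry almost no information about the date.

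**Lemma A.1.** *For every sufficiently small $\beta>0$, there are a vector $q$ with positive coordinates and $|q|=\alpha$, and a population state $\mu$, such that*
$$z(\mu)\le q,\qquad(1-\beta)\,\mu P_q\le\mu .$$
*In the symmetric case we may take $q=(\alpha/d)\mathbf 1$, with $\mu$ invariant under permutations of $2,\dots,n$.*

*Proof.* Fix any population state $\mu^\circ$, and define
$$\mu^p=\beta\sum_{k\ge0}(1-\beta)^k\mu^\circ P_p^k,\qquad\phi(p)=z(\mu^p).$$
Then $\mu^p=\beta\mu^\circ+(1-\beta)\mu^pP_p$. The map $\phi$ is continuous, as a uniform limit of polynomials. By Brouwer's theorem,
$$p\mapsto\phi(p)+d^{-1}\max\{\alpha-|\phi(p)|,0\}\,\mathbf 1$$
has a fixed point $q$ in the compact convex set $\{p\ge0:\alpha\le|p|\le1\}$.

Suppose $|\phi(q)|\ge\alpha$. Then $q=z(\mu^q)$, so one step of (1) moves $\mu^q$ by at most $\beta$, and $T$ steps move it by at most $2^T\beta$. For $\beta<2^{-T}\varepsilon$, this contradicts (2). Hence $|\phi(q)|<\alpha$. It follows that $|q|=\alpha$ and that $q$ exceeds $\phi(q)$ in every coordinate. Take $\mu=\mu^q$.

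In the symmetric case, choose $\mu^\circ$ invariant and restrict $p$ to multiples of $\mathbf 1$. ∎

Fix a horizon $H$. For $\omega\in\mathcal A^H$, let $F(\omega)\in\mathbb R_+^d$ be the action distribution of an agent who is drawn from $\mu$ and then meets the sequence of actions $\omega$ in game $U$. If her opponents are instead drawn independently from $z^1,\dots,z^H$, her action distribution is
$$R(z^1,\dots,z^H)=\sum_\omega F(\omega)\prod_{k:\,\omega_k\ne1}z^k_{\omega_k}\prod_{k:\,\omega_k=1}(1-|z^k|).\tag{A.1}$$
Lemma A.1 implies
$$R(q,\dots,q)\le(1-\beta)^{-H}q.\tag{A.2}$$

Now start the population at $\mu$. Let it play $U$ before some date $t_0$ and $V$ from then on. Denote its shares by $z_t$, and set $z_t=q$ for $t<0$. For $0\le t\le H$,
$$\big\|z_t-R(z_{t-H},\dots,z_{t-1})\big\|_\infty\le H\beta+\sum_{t_0\le k<t}|z_k|^2.\tag{A.3}$$
The first term arises because $\mu P_q^{H-t}$ is within $H\beta$ of $\mu$ in total variation. The second arises because an agent's experiences in $U$ and $V$ coincide until she and her opponent both avoid action 1. In period $k$, that event has probability $|z_k|^2$.

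**Lemma A.2.** *In the symmetric case, $T>(54\,n\,\varepsilon)^{-1/2}$.*

*Proof.* Suppose instead that $27nT^2\alpha\le1$. Take $H=2T$ and $t_0=T$. Selection in the two games gives
$$|z_T|\le\alpha/2,\qquad|z_{2T}|\ge1-\varepsilon.\tag{A.4}$$
Let $\beta\to0$ along a sequence on which the finitely many vectors $F(\omega)$ and $z_0,\dots,z_{2T}$ converge, and use the same symbols for the limits. Then (A.2)–(A.4) hold with $\beta=0$. By symmetry, $z_t$ is a multiple of $q$ for $t\le T$.

*Step 1: a monotone comparison system.* Define $\Phi$ as in (A.1), but with each factor $1-|z^k|$ replaced by $1-\alpha$. Then $\Phi$ is a polynomial with nonnegative coefficients, and $\Phi(q,\dots,q)\le q$. If $0\le z^k\le q$ for all $k$, then
$$\Phi\le R\le\Phi\prod_k\frac{1-|z^k|}{1-\alpha}\le\Phi+4q\sum_k(\alpha-|z^k|).\tag{A.5}$$
The last inequality uses $\Phi\le q$, $2H\alpha\le1$, and $e^u\le1+2u$ on $[0,1]$.

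By symmetry, we can define $\Psi:[0,1]^H\to[0,1]$ by
$$\Phi\big((1-w^1)q,\dots,(1-w^H)q\big)=(1-\Psi(w))\,q .$$
The function $\Psi$ is nondecreasing. A product of factors $1-\lambda w^k$ is convex in $\lambda\in[0,1]$, so $\Psi(\lambda w)$ is concave in $\lambda$. Since $\Psi(0)\ge0$,
$$\Psi(\lambda w)\ge\lambda\Psi(w)\qquad(0\le\lambda\le1).\tag{A.6}$$
Set $\bar w_t=0$ for $t<0$, and $\bar w_t=\Psi(\bar w_{t-H},\dots,\bar w_{t-1})$ for $t\ge0$. By induction, $\bar w_t$ is nondecreasing in $t$.

*Step 2: comparison.* Let $w_t=1-(d/\alpha)\max_i z_{t,i}$. Thus $z_t\le(1-w_t)q$, with equality for $t\le T$. Put $\eta=9nT\alpha$, so that $\eta(2T+1)\le1$. We prove by induction that
$$w_t\ge\big(1-\eta(t+1)\big)\bar w_t\quad(0\le t\le2T),\qquad w_t\le\bar w_t\quad(0\le t\le T).\tag{A.7}$$
Assume this at all earlier dates. Then $w_k\ge0$ and $z_k\le q$ for $k<t$, so (A.5) applies.

If $t\le T$, the first inequality of (A.5) gives $w_t\le\Psi(w_{t-H},\dots,w_{t-1})\le\bar w_t$. In this case we also have $\alpha-|z_k|=\alpha w_k\le\alpha\bar w_t$ for $k<t$.

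If $t>T$, then (A.4) gives $\bar w_t\ge\bar w_T\ge w_T\ge1/2$. Consequently $\alpha-|z_k|\le2\alpha\bar w_t$. The error in (A.3) is at most $T\alpha^2\le2dT\alpha\bar w_t\cdot(\alpha/d)$.

In both cases, all errors are thus small relative to $\bar w_t$. From (A.3), (A.5) and the monotonicity of $\Phi$,
$$w_t\ge\Psi(w_{t-H},\dots,w_{t-1})-(16+2d)T\alpha\,\bar w_t .$$
By the induction hypothesis and (A.6), the first term is at least $(1-\eta t)\bar w_t$. Since $16+2d\le9n$, this proves (A.7).

In particular $w_{2T}\ge0$, so $|z_{2T}|\le2\varepsilon$. This contradicts (A.4). ∎

**Lemma A.3.** *For any rule and any $n$, $T\ge c\,\varepsilon^{-1/(2n-1)}$.*

*Proof.* Suppose $T^{2n-1}\alpha\le c_0$, where $c_0\le1/8$ is a small constant depending on $n$. Take $H=T$, $t_0=0$ and a sufficiently small $\beta\le\alpha^2$.

Let $h=F(1,\dots,1)$. Let $J_k$ be the $d\times d$ matrix whose column for action $j$ is $F(\omega)$, where $\omega_k=j$ and all other entries of $\omega$ equal 1. The entries of $J=\sum_kJ_k$ lie in $[0,T]$. Sorting the sequences in (A.1) by their number of entries other than 1 gives
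$$R(z^1,\dots,z^T)\le h+\sum_kJ_kz^k+\Big(\sum_k|z^k|\Big)^2\mathbf 1\tag{A.8}$$
and $R(q,\dots,q)\ge(1-\alpha)^T(h+Jq)$. With $\lambda=1+1/T$, (A.2) therefore yields
$$h+Jq\le(1-\alpha)^{-2T}q\le(1+8T\alpha)q\le\lambda q.\tag{A.9}$$

Since $q$ is positive, the spectral radius of $J$ is at most $\lambda$. Put $r=1+2/T$. Then $|\det(rI-J)|\ge T^{-d}$, and the cofactors of $rI-J$ are at most $CT^{d-1}$ in absolute value. Hence every entry of
$$\sum_{k=0}^TJ^k\le r^{T+1}(rI-J)^{-1}$$
is at most $CT^{2d-1}$.

Let $\delta=51T^2\alpha^2$, and define the nondecreasing sequence
$$\zeta_{-1}=q,\qquad\zeta_t=\lambda^{t+1}q+\delta\sum_{k=0}^tJ^k\mathbf 1 .$$
If $c_0$ is small enough, $|\zeta_T|\le4\alpha+CT^{2n-1}\alpha^2\le5\alpha$. Let $0\le t\le T$, and suppose $z_k\le\zeta_{t-1}$ for all $k<t$. Then (A.3), (A.8) and (A.9) give
$$z_t\le h+J\zeta_{t-1}+\delta\mathbf 1\le\zeta_t .$$
By induction $|z_T|\le10\varepsilon<1-\varepsilon$, which contradicts selection in $V$. ∎

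## Appendix B. Rules that attain the bounds

**Lemma B.1.**

*(a) If $n=2$, every criterion has $T_\sigma(\varepsilon)=O(\varepsilon^{-1/2})$.*

*(b) For any $n$, a neutral rule selects the action with the largest diagonal entry in $O(\varepsilon^{-1/2})$ periods, in all games where that action is unique.*

*(c) If $n=2$ and $\sigma$ is not sensitive, a rule that remembers five periods achieves $O(\log(1/\varepsilon))$.*

*Proof.* An agent's state is the list of her last $L$ observations $(i,j,v)$, and every set of states is measurable. Let $j$ be her last opponent's action. Her *window* consists of the actions of the $M$ opponents before that one. In each period she independently draws one of four modes.

- With probability $\nu$, she *experiments*, playing uniformly at random.
- With probability $\theta$, she *conforms*, playing the most frequent action in her window. In (a) and (b), she does so only if $j$ occurs in the window, and otherwise plays $j$.
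- With probability $\rho=1/100$, she *corrects*. In (a) and (c), if the games of $\mathcal G$ consistent with her memory select exactly one action, she plays it. In (b), if she remembers $u_{jj}$ and a larger diagonal payoff, she plays the action with the largest remembered diagonal payoff. Otherwise she plays $j$.
- With the remaining probability, she *imitates*, playing $j$.

Ties are broken uniformly, and in (b) the latest record of each payoff is used. The rule in (b) is thus neutral.

In (a) and (b), $M$ is a large power of two, $\nu=M^{-3}$ and $L=(2K+2)M$. In (c), $M=3$, $L=5$ and $\nu=\theta\varepsilon/8$. The constants $\theta$ and $K$ are fixed in Step 1, and $\nu\le\theta\le\rho$.

Label the selected action 1 and let $y_t$ be its share. Always $y_t\ge\nu/n$. Imitation has probability at least $0.97$. Hence $|y_{t+1}-y_t|\le0.03$, and each action retains at least $0.97$ of its share from one period to the next. From date $L$ on, all memories come from the current game, so a correcting agent with $j=1$ plays 1. We consider only dates $t\ge L$.

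*Step 1: two inequalities.* Let $g_t$ be the probability that the opponent in period $t$ does not play 1 and that correction in period $t+1$ would yield 1. Put $m_t=\min\{1,\sum_{k=t-M}^{t-1}y_k\}$ in (a) and (b), and $m_t=1$ in (c). We have $\nu\le\theta m_t$, provided $M\ge n/\theta$ in (a) and (b). Since opponents are independent,
$$y_{t+1}\ge(1-2\theta m_t)\,y_t+\nu/n+\rho g_t.\tag{B.1}$$

Next, let $B_k$ be the event that the opponents in periods $k$ and $k+1$ play 1, those in periods $k-1$ and $k+2$ do not, and the agent imitates in periods $k$, $k+1$ and $k+2$. If $y_k\le0.93$, then $\Pr(B_k)\ge cy_k^2$. On $B_k$ she observes $u_{11}$. When $n=2$, she also observes $u_{21}$ and $u_{12}$.

Let $D_t$ be the event that the opponents in periods $t-1$ and $t$ play the same action $j\ne1$, and the agent imitates in period $t$. On $D_t$ she observes $u_{jj}$. If $y_t\le0.93$, then $\Pr(D_t)\ge0.97^2(1-y_{t-1})^2/n\ge c$.

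If $D_t$ occurs along with some $B_k$, where $t-L<k\le t-4$, correction yields 1. For $k$ in one residue class modulo 4, these events involve disjoint periods and are independent. Choosing the best class, we find a constant $c_1\in(0,1]$ such that
$$g_t\ge c_1\min\Big\{1,\sum_{\substack{t-L<k\le t-4\\y_k\le0.93}}y_k^2\Big\}\quad\text{whenever }y_t\le0.93.\tag{B.2}$$
The constant $c_1$ depends only on $n$. Set
$$b=\min\{1/n,\rho c_1\},\qquad\theta=b/200,\qquad K=4\lceil4/b\rceil .$$

*Step 2: from $1/4$ to $3/4$.* If $y_t\in[1/4,4/5]$, then $y_{t-4}\in[0.13,0.92]$. By (B.1) and (B.2),
$$y_{t+1}\ge y_t-2\theta+b/60\ge y_t+\theta .$$
In any period, $y$ falls by at most $2\theta$. So once $y$ reaches $1/4$, it exceeds $4/5$ within $C$ periods and stays above $3/4$ forever.

*Step 3: case (c).* Suppose $y_t<1/4$. With probability at least $y_{t-1}/4$, the opponents in periods $t-3,\dots,t$ play $2,2,1,2$ and the agent imitates in the last three of these periods. She then knows $u_{22}$, $u_{21}$ and $u_{12}$. As $\sigma$ is not sensitive, these payoffs determine the selected action. By (B.1),
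$$y_{t+1}\ge(1-2\theta)y_t+\rho y_{t-1}/4\ge(1+\theta)\min\{y_t,y_{t-1}\}.$$
Since $y\ge\nu/2$ at the outset, $y$ reaches $1/4$ in $O(\log(1/\varepsilon))$ periods, and Step 2 applies.

Thereafter $\bar x_t=\max_{t-3\le k\le t}(1-y_k)\le1/4$. The majority of the window is wrong with probability at most $3\bar x_t^2\le3\bar x_t/4$, so
$$1-y_{t+1}\le(1-\theta/4)\bar x_t+\nu .$$
The excess of $\bar x_t$ over $4\nu/\theta=\varepsilon/2$ therefore contracts by the factor $1-\theta/4$ every four periods. This proves (c).

*Step 4: reaching $1/4$ in cases (a) and (b).* In this step, count time from date $L$. Suppose $y_t<1/4$ for all $0\le t\le L$. Define $Y_t=M^{-3}+\sum_{k=0}^{t-1}y_k^2$. For $M\le t<L$, (B.1) and (B.2) give
$$y_{t+1}\ge(1-2\theta m_t)y_t+b\min\{1,Y_{t-3}\},\qquad m_t\le\min\Big\{1,\sum_{k=0}^{t-1}y_k\Big\}.\tag{B.3}$$
Define
$$p_r=8^rY_M,\qquad\ell_r=2^{-r}KM,\qquad\tau_r=\min\{t\ge M:Y_t\ge p_r\}.$$
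Note that $p_r\ell_r^3\ge K^3$. If $p_r\le1$, then $2^r\le M$, so $\ell_r$ is a multiple of $K$.

We claim that $\tau_{r+1}\le\tau_r+\ell_r$ whenever $p_r\le1$. Suppose $r$ is the first exception, and write $p=p_r$, $\ell=\ell_r$ and $\tau=\tau_r$.

We first bound $m_t$ for $t\le\tau+\ell$. The terms $y_k$ with $k<M$ sum to at most $\sqrt{Mp_0}$, by the Cauchy–Schwarz inequality. Group the remaining terms with $k<t$ according to the interval $[\tau_i,\tau_{i+1})$ that contains $k+1$. Group $i\le r$ has at most $2\ell_i$ terms, and their squares sum to at most $8p_i$. Hence
$$m_t\le\sqrt{Mp_0}+4\sum_{i\le r}\sqrt{\ell_ip_i}\le9\sqrt{\ell p}.$$

Put $\bar y=4\sqrt{p/\ell}$. Then $2\theta m_t\bar y\le72\theta p\le bp/2$. For $\tau+3\le t<\tau+\ell$, (B.3) thus implies
$$y_{t+1}\ge\min\{y_t,\bar y\}+bp/2 .$$
Moreover,
$$\frac{\bar y}{bp/2}=\frac{8\ell}{b\sqrt{p\ell^3}}\le\frac{8\ell}{bK^{3/2}}\le\frac\ell4 .$$
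Since $3+\ell/4\le\ell/2$, we have $y_k\ge\bar y$ for $\tau+\ell/2\le k<\tau+\ell$. It follows that $Y_{\tau+\ell}\ge\ell\bar y^2/2=8p$. This contradicts the choice of $r$ and proves the claim.

The $\ell_r$ sum to at most $2KM$, so $Y_t\ge1$ by date $(2K+1)M$. From three periods later, (B.3) makes $y$ rise by at least $b/2$ per period. For large $M$, it therefore reaches $1/4$ before date $L$, a contradiction.

*Step 5: convergence in cases (a) and (b).* By Steps 2 and 4, $y_t\ge3/4$ from some date $O(M)$ on. After $M$ more periods, Hoeffding's inequality shows that action 1 has a strict majority in the window except with probability $e^{-M/8}\le\nu$.

Order the actions other than 1 by increasing diagonal payoff. Let $X_t^r$ be the total share of the first $r$ of them, with $X^0_t=0$. Let $w_t=X^r_t-X^{r-1}_t$. Correction never moves an agent into this set of $r$ actions. A conforming agent whose last opponent played the $r$th action finds it in her window with probability at least $\frac12\min\{1,\sum_{k=t-M}^{t-1}w_k\}$. Hence
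$$X^r_{t+1}\le X^r_t+2M^{-3}-\frac\theta2\,w_t\min\Big\{1,\sum_{k=t-M}^{t-1}w_k\Big\}.\tag{B.4}$$

We show by induction on $r$ that $X^r_t\le C_rM^{-2}$ from some date $O(M)$ on, where $C_r$ depends only on $n$. Suppose this holds for $r-1$, wait $M$ more periods, and write $X_t=X_t^r$. By (B.4), $X$ rises by at most $2M^{-3}$ per period. So for $t-M\le k\le t$,
$$w_k\ge X_t-(2+C_{r-1})M^{-2}.$$
Let $C'$ be a sufficiently large constant, and take $M\ge C'$. Whenever $X_t\ge C'M^{-2}$, all these $w_k$ are at least $X_t/2$, and (B.4) yields
$$X_{t+1}\le X_t-\frac\theta{16}X_t\min\{1,MX_t\}.$$
Thus $1/X_t$ increases by at least $(\theta/16)\min\{1/X_t,M\}$ per period. Within $O(M)$ periods, $X_t$ falls below $C'M^{-2}$. It never again exceeds $(C'+2)M^{-2}$, which completes the induction.

For $r=n-1$, we obtain $1-y_t\le CM^{-2}$ for all $t\ge CM$. Choosing $M$ of order $\varepsilon^{-1/2}$ proves (a) and (b). ∎
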